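# AVERAGING STRINGS OF BREGMAN PROJECTIONS WITH ARBITRARY WEIGHTS AND NESTED AVERAGES

Claude

*Autonomous unpublished manuscript*

The string-averaging scheme of Censor, Elfving and Herman is studied for finitely many closed convex sets in $\mathbf R^n$, under their hypotheses on the Bregman function and the sets, which include consistency. Strings, weights and underrelaxation parameters may change freely between iterations. The iterates are shown to converge, and the limit lies in every set whose weights have a divergent sum. The same holds when averages are nested to any bounded depth. The depth need not be bounded under a second-order condition, met by the entropy and by Bregman functions with zone $\mathbf R^n$ and locally Lipschitz gradient. For every $\alpha<1$, an example in a dimension depending on $\alpha$ shows that an $\alpha$-Hölder gradient does not suffice for unbounded depth.

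## 1. INTRODUCTION

This paper concerns the *convex feasibility problem*: given closed convex sets $C_1,\dots,C_m\subseteq\mathbf R^n$, find a point of $C=\bigcap_i C_i$. The method of Censor, Elfving and Herman [8] projects the current iterate along several strings of sets and averages the end-points. Their main result [8, Theorem 2.1] gives convergence for unrelaxed Bregman projections with fixed strings and fixed weights. They leave variable strings and variable relaxation parameters open. We remove these restrictions, and also allow averages inside the strings.

Let $f$ be a Bregman function with zone $S$ (see Section 2), and put
$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The Bregman projection $P_ix$ minimizes $D(\cdot,x)$ over $C_i\cap\overline S$. For weights $\omega_t\ge0$ with sum one, the *average* $x=R_\omega(y^1,\dots,y^M)$ of points of $S$ is defined, as in [8,10], by
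$$\nabla f(x)=\sum_{t=1}^M\omega_t\nabla f(y^t).\tag{1}$$
Fix $\beta\in(0,1]$. An *$i$-step* is a map $Q:S\to S$ such that
$$D(w,Qx)\le D(w,x)-\beta D(P_ix,x)\qquad(w\in C_i\cap\overline S,\ x\in S).\tag{2}$$
The projection $P_i$ satisfies (2) with $\beta=1$ [12, Theorem 2.4.1]. For $f=\|\cdot\|^2$ on $\mathbf R^n$, the relaxed projection $x+\theta(P_ix-x)$ satisfies it when $\theta(2-\theta)\ge\beta$.

Let $\mathcal T_0$ consist of all *strings*, that is, finite compositions of steps, including the identity. Let $\mathcal T_{d+1}$ consist of all finite compositions of maps
$$x\mapsto R_\omega(T_1x,\dots,T_Mx),\qquad T_1,\dots,T_M\in\mathcal T_d.$$
We call $d$ the *depth*. These classes increase with $d$, and $\mathcal T_\infty$ denotes their union.

An operator $T$ is always considered together with a formula that builds it. The *weight* $\mu_i(T)$ of the set $C_i$ is $1$ for an $i$-step, and $0$ for other steps and for the identity. It is extended by
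$$1-\mu_i(T'T)=(1-\mu_i(T'))(1-\mu_i(T)),\qquad \mu_i(R_\omega(T_1,\dots,T_M))=\sum_t\omega_t\mu_i(T_t).\tag{3}$$
Thus $\mu_i(T)$ is the probability of performing an $i$-step when each average is replaced by a random choice of one branch.

**Algorithmic Scheme**

**Initialization:** Choose any $x^{(0)}\in S$.

**Iterative Step:** Choose any $T^{(k)}\in\mathcal T_\infty$ and set $x^{(k+1)}=T^{(k)}x^{(k)}$.

The method of [8] repeats one operator of depth one. The underrelaxed projection of Censor and Herman [9] is $R_{(1-\theta,\theta)}(x,P_ix)$, with $0\le\theta\le1$. An average of strings of such projections therefore has depth two, and
$$\mu_i(T)=\sum_t\omega_t\Big(1-\prod(1-\theta)\Big),\tag{4}$$
where the product runs over the occurrences of $i$ in string $t$. For orthogonal projections one may use all $\theta\in[0,2-\varepsilon]$, with $\varepsilon>0$ fixed, counting values above $1$ as $1$ in (4).

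Under Assumptions 1–3 below, we prove in two cases that the iterates converge, and that the limit belongs to every $C_i$ for which
$$\sum_{k=0}^\infty\mu_i(T^{(k)})=\infty.\tag{5}$$

**Case I.** The depths of the operators $T^{(k)}$ are bounded. Nothing more is required of $f$.

**Case II.** The depths are arbitrary, and $f$ satisfies the second-order condition in Assumption 4.

Neither case needs a lower bound on the weights, or an upper bound on the string lengths or on the time between uses of a set. Section 2 contains the convergence proofs. Section 3 shows in what sense (5) and the smoothness in Case II are sharp, using a function constructed in the Appendix. Section 4 treats linear equality constraints, and Section 5 compares the results with earlier work.

## 2. PROOFS OF CONVERGENCE

Let $S$ be nonempty, open and convex. A *Bregman function with zone $S$* [12, Chapter 2] is continuous and strictly convex on $\overline S$, is continuously differentiable on $S$, and has the following properties.

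- **(B1)** The sublevel sets of $D(\cdot,y)$, $y\in S$, and of $D(x,\cdot)$, $x\in\overline S$, are bounded.
- **(B2)** If $y^j\in S$ and $y^j\to v$, then $D(v,y^j)\to0$.
- **(B3)** If $y^j\in S$, $y^j\to v$, the sequence $x^j\in\overline S$ is bounded and $D(x^j,y^j)\to0$, then $x^j\to v$.

The following hypotheses are common to both cases.

**Assumption 1.** $C\cap\overline S\ne\emptyset$.

**Assumption 2.** $f$ is a Bregman function with zone $S$, and $P_i(S)\subseteq S$ for all $i$.

**Assumption 3.** Equation (1) is always solvable in $S$. Equivalently, $\nabla f(S)$ is convex.

All three are hypotheses of [8, Theorem 2.1] when there are at least two strings. Assumption 3 is not needed at depth zero.

We use the standard identity
$$D(w,y)=D(w,x)+D(x,y)+\langle\nabla f(y)-\nabla f(x),x-w\rangle .\tag{6}$$
For $x=R_\omega(y^1,\dots,y^M)$ and $w\in\overline S$, it gives
$$\sum_t\omega_tD(w,y^t)=D(w,x)+\sum_t\omega_tD(x,y^t).\tag{7}$$
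Fix $z\in C\cap\overline S$ and set
$$\Omega=\{x\in S\mid D(z,x)\le D(z,x^{(0)})\},\qquad \Delta(x,y)=D(z,x)-D(z,y).$$
By (2) and (7), $\Delta(x,Tx)\ge0$ for all $T\in\mathcal T_\infty$. The set $\Omega$ is bounded, closed under averages, and invariant under all these operators. For a given $v\in\overline\Omega$, we write $V(x)=D(v,x)$.

**Lemma 2.1** *Let $v\in\overline\Omega$.*

*(a) For every neighborhood $N$ of $v$ there is $r>0$ such that $x,y\in\Omega$, $V(y)\le r$ and $D(x,y)\le r$ imply $x\in N$.*

*(b) There is $r_0>0$ such that the following hold for every $i$, every $i$-step $Q$ and every $x\in\Omega$. If $v\in C_i$, then $V(Qx)\le V(x)$. If $v\notin C_i$ and $V(x)\le r_0$, then $\Delta(x,Qx)>r_0$.*

**Proof.** Suppose that $x^j,y^j\in\Omega$, $V(y^j)\to0$ and $D(x^j,y^j)\to0$. By (B3), applied to the constant sequence $v$, every cluster point of $\{y^j\}$ equals $v$. Hence $y^j\to v$, and (B3) gives $x^j\to v$. This proves (a).

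The first assertion of (b) follows from (2). For the second, choose $N$ disjoint from all the sets $C_i$ that miss $v$, and take $r$ from (a). If $v\notin C_i$ and $V(x)\le r$, then $D(P_ix,x)>r$, because $P_ix\in\Omega\setminus N$. By (2), $r_0=\beta r$ works. ∎

Call a class $\mathcal T$ *stable at $v$* if for every $\varepsilon>0$ there is $\delta>0$ such that
$$T\in\mathcal T,\quad x\in\Omega,\quad V(x)\le\delta,\quad \Delta(x,Tx)\le\delta\quad\Longrightarrow\quad V(Tx)\le\varepsilon .$$

**Lemma 2.2** *Let $0\le d\le\infty$, let $\mathcal T_d$ be stable at every point of $\overline\Omega$, and let $T^{(k)}\in\mathcal T_d$ for all $k$. Then $\{x^{(k)}\}$ converges, and its limit belongs to every $C_i$ satisfying (5).*

**Proof.** Let $v$ be a cluster point of the iterates. Given $\varepsilon>0$, take $\delta$ from stability at $v$. The numbers $D(z,x^{(k)})$ decrease to a limit. Together with (B2), this gives a $k$ such that $V(x^{(k)})\le\delta$ and $\Delta(x^{(k)},x^{(l)})\le\delta$ for all $l\ge k$. Since $\mathcal T_d$ is closed under composition, $V(x^{(l)})\le\varepsilon$ for all $l\ge k$. Thus $V(x^{(l)})\to0$, and $x^{(l)}\to v$ by Lemma 2.1(a).

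Suppose now that $v\notin C_i$. Take $\delta\le r_0$ corresponding to $\varepsilon=r_0$. Fix $k$ with $V(x^{(k)})\le\delta$, and put
$$x=x^{(k)},\qquad Y=\{Tx\mid T\in\mathcal T_d\},\qquad h(y)=\max\{\delta-\Delta(x,y),0\}.$$
The set $Y$ is invariant under $\mathcal T_d$. Let $y\in Y$ and let $Q$ be an $i$-step. Either $\Delta(x,y)>\delta$, or stability gives $V(y)\le r_0$ and hence $\Delta(y,Qy)>r_0$. In both cases $h(Qy)=0$.

No step increases $h$, and (7) gives $h(R_\omega(y^1,\dots,y^M))\le\sum_t\omega_th(y^t)$. Induction on the formula for $T$, using (3), now yields
$$h(Ty)\le(1-\mu_i(T))h(y)\qquad(T\in\mathcal T_d,\ y\in Y).$$
Taking $y=x$ and $T=T^{(k)}$, we obtain
$$\delta\mu_i(T^{(k)})\le\Delta(x^{(k)},x^{(k+1)}).$$
This holds for all large $k$. The right-hand side is summable, so (5) fails. ∎

### 2.1. Case I: Bounded Depth and General Bregman Functions

The difficulty is that $V$ may be unbounded on $\Omega$, so a string of tiny weight might increase $V$ substantially. The next lemma allows the last term of (7) to pay for such an increase.

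**Lemma 2.3** *For every $v\in\overline\Omega$ there are a neighborhood $N$ of $v$ and $K>0$ such that*
$$V(y)\le K\,(1+D(x,y))\qquad(x\in N\cap\Omega,\ y\in\Omega).\tag{8}$$

**Proof.** Otherwise there are $x^j,y^j\in\Omega$ with $x^j\to v$ and $V(y^j)>j(1+D(x^j,y^j))$. Put
$$s_j=\frac1{V(y^j)},\qquad w^j=R_{(1-s_j,s_j)}(x^j,y^j),\qquad J_j=(1-s_j)D(w^j,x^j)+s_jD(w^j,y^j).$$
Then $s_j<1/j$, and (7) with $w=x^j$ gives $J_j\le s_jD(x^j,y^j)<1/j$. Consequently $D(w^j,x^j)\to0$. By (B3) we have $w^j\to v$, and by (B2) we have $V(w^j)\to0$. But (7) with $w=v$ gives
$$1=s_jV(y^j)\le V(w^j)+J_j\to0,$$
a contradiction. ∎

**Theorem 2.4** *Let Assumptions 1–3 hold, and let all $T^{(k)}$ belong to $\mathcal T_d$ for one finite $d$. Then $\{x^{(k)}\}$ converges to a point $x^*\in\overline S$, and $x^*\in C_i$ for every $i$ satisfying (5).*

**Proof.** Fix $v\in\overline\Omega$. Call a class $\mathcal T\subseteq\mathcal T_\infty$ *tame* if there are $r,\Lambda>0$ such that
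$$V(Tx)-V(x)\le\Lambda\,\Delta(x,Tx)\tag{9}$$
whenever $T\in\mathcal T$, $x\in\Omega$, $V(x)\le r$ and $\Delta(x,Tx)\le r$. A tame class is stable at $v$. By Lemma 2.1(b), the steps and the identity form a tame class. In view of Lemma 2.2, it suffices to prove that tameness survives forming all compositions, and also forming all averages. Let $\mathcal T$ be tame with constants $r,\Lambda$.

*Compositions.* Put $r'=r/(1+\Lambda)$. Let $y^j=T_jy^{j-1}$ with $T_j\in\mathcal T$ for $1\le j\le l$, and suppose that $V(y^0)\le r'$ and $\Delta(y^0,y^l)\le r'$. Each $\Delta(y^{j-1},y^j)$ is at most $r$. Induction with (9) gives
$$V(y^j)\le V(y^0)+\Lambda\Delta(y^0,y^j)\le r .$$
The compositions are therefore tame with constants $r',\Lambda$, whatever their lengths.

*Averages.* Take $N,K$ from Lemma 2.3, and let $r_N$ be the number given by Lemma 2.1(a) for this $N$. Put $r'=\min\{r,r_N\}/(1+\Lambda)$. Let $y^t=T_tx$ with $T_t\in\mathcal T$, and let $x^+=R_\omega(y^1,\dots,y^M)$. Suppose that $V(x)\le r'$ and $\Delta(x,x^+)\le r'$. By (7),
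$$\Delta(x,x^+)=\sum_t\omega_te_t,\qquad e_t=\Delta(x,y^t)+D(x^+,y^t).\tag{10}$$
Some $t$ has $e_t\le r'$. For this $t$, (9) gives $V(y^t)\le(1+\Lambda)r'\le r_N$, while $D(x^+,y^t)\le r_N$. Hence $x^+\in N$.

Now consider any $t$. If $\Delta(x,y^t)\le r$, then $V(y^t)-V(x)\le\Lambda e_t$. Otherwise (8) gives
$$V(y^t)-V(x)\le K\big(\Delta(x,y^t)/r+D(x^+,y^t)\big).$$
In both cases $V(y^t)-V(x)\le\Lambda'e_t$, where $\Lambda'=\max\{\Lambda,K,K/r\}$. By (7) and (10),
$$V(x^+)-V(x)\le\sum_t\omega_t\big(V(y^t)-V(x)\big)\le\Lambda'\Delta(x,x^+).$$
The constants $r',\Lambda'$ depend on neither $M$ nor the weights, so the averages are tame. ∎

Fixed strings that cover all indices, with fixed positive weights, satisfy (5) for every $i$. Theorem 2.4 thus contains both Theorem 2.1 and Theorem 2.2 of [8].

### 2.2. Case II: Unbounded Depth under a Second-Order Condition

The constants in the last proof deteriorate with the depth. The following condition avoids this.

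**Assumption 4.** Every $v\in\overline S$ has a neighborhood $N$ and a constant $K>0$ such that, for $x\in N\cap S$ and $|s|\le\frac12$, the point $x_s=x+s(x-v)$ lies in $\overline S$ and satisfies $D(x_s,x)\le Ks^2$.

This holds when $S=\mathbf R^n$ and $\nabla f$ is locally Lipschitz, in particular for orthogonal projections. It also holds for the entropy $f(x)=\sum_jx_j\log x_j$, boundary points included. Indeed, $|x_j-v_j|\le x_j$ for $x\in S$ near $v$, and $D(y,x)\le\sum_j(y_j-x_j)^2/x_j$. Hence $x_s\ge0$ and $D(x_s,x)\le s^2\sum_jx_j$.

**Theorem 2.5** *Let Assumptions 1–4 hold, and let the operators $T^{(k)}\in\mathcal T_\infty$ be arbitrary. Then $\{x^{(k)}\}$ converges to a point $x^*\in\overline S$, and $x^*\in C_i$ for every $i$ satisfying (5).*

**Proof.** Fix $v\in\overline\Omega$ and take $N,K$ from Assumption 4. Choose $r\in(0,r_0]$ for which Lemma 2.1(a) holds with this $N$. Define
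$$\varphi(\tau)=r^2-\max\{r-\tau,0\}^2,\qquad \Lambda=8K+16r,\qquad W(x)=\varphi(V(x))+\Lambda D(z,x).$$
We shall show that no operator increases $W$ on $\Omega$. First we claim that, for $x,y\in\Omega$,
$$\varphi(V(y))-\varphi(V(x))-\varphi'(V(x))\big(V(y)-V(x)\big)\ge-\Lambda D(x,y).\tag{11}$$

Suppose that $x\notin N$. Then $V(x)>r$, so $\varphi'(V(x))=0$. If $V(y)>r$, the left-hand side of (11) vanishes. Otherwise $D(x,y)>r$, and the left-hand side is at least $-r^2$. Either way (11) holds.

Suppose that $x\in N$. Put $\ell=\langle\nabla f(y)-\nabla f(x),x-v\rangle$ and $\tau=|V(y)-V(x)|$. We may assume $\tau>0$. Identity (6) with $w=x_s$ gives $0\le Ks^2+D(x,y)-s\ell$ for $|s|\le\frac12$. With $w=v$ it gives $V(y)-V(x)=D(x,y)+\ell$. Hence
$$\tau\le 2D(x,y)/s+Ks\qquad(0<s\le\tfrac12).$$
The choice $s=\min\{\tau/(2K),\frac12\}$ yields
$$D(x,y)\ge\min\{\tau^2/(8K),\ \tau/8\}.$$
On $[0,\infty)$, the derivative $\varphi'$ is $2$-Lipschitz and takes values in $[0,2r]$. The left-hand side of (11) is therefore at least $-\min\{\tau^2,2r\tau\}$, which proves the claim.

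Let $x=R_\omega(y^1,\dots,y^M)$ with $y^t\in\Omega$. Apply (11) with $y=y^t$ and sum with the weights $\omega_t$. Using $\varphi'\ge0$, and (7) for $w=v$ and $w=z$, we obtain
$$W(x)\le\sum_t\omega_tW(y^t).\tag{12}$$

Next let $Q$ be an $i$-step and $x\in\Omega$. If $v\in C_i$ or $V(x)>r$, neither term of $W$ increases from $x$ to $Qx$. Otherwise the first term increases by at most $r^2$, while the second decreases by more than $\Lambda r_0\ge r^2$. Thus $W(Qx)\le W(x)$.

Together with (12), this gives $W(Tx)\le W(x)$ for all $T\in\mathcal T_\infty$, by induction on the formula for $T$. Consequently
$$\varphi(V(Tx))\le2rV(x)+\Lambda\Delta(x,Tx).$$
Since $\varphi$ is nondecreasing and positive on $(0,\infty)$, the class $\mathcal T_\infty$ is stable at $v$. Lemma 2.2 completes the proof. ∎

## 3. SHARPNESS OF THE HYPOTHESES

In this section all steps are exact projections. We begin with the weights.

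**Proposition 3.1** *Let $f$ be a Bregman function satisfying Assumption 3, and let a sequence of formulas $T^{(k)}$ violate (5) for some $i$. Take $z\in S$, $C_i=\{z\}$, and $C_j=\mathbf R^n$ for $j\ne i$. After finitely many initial operators are discarded, no run starting in $S\setminus\{z\}$ converges to a point of $C_i$.*

**Proof.** Induction with (1) and (3) gives
$$\nabla f(Tx)-\nabla f(z)=(1-\mu_i(T))\big(\nabla f(x)-\nabla f(z)\big).$$
For large $k_0$, the product $\prod_{k\ge k_0}(1-\mu_i(T^{(k)}))$ is positive. The gradients of the iterates therefore stay away from $\nabla f(z)$, and $\nabla f$ is continuous at $z$. ∎

For the depth we need the following lemma, proved in the Appendix. Write $\mathbf T=\mathbf R/2\pi\mathbf Z$, and let $|s-t|$ denote distance on this circle.

**Lemma 3.2** *Let $0<\alpha<1$. For some $n$ there is a Bregman function $f$ with zone $\mathbf R^n$, positively homogeneous of degree two, whose gradient is onto and locally $\alpha$-Hölder, and which has the following property. There are a continuous injective curve $a:\mathbf T\to\mathbf R^n$, a $C^2$ curve $b:\mathbf T\to\mathbf R^n$ and $\delta_0>0$ such that:*

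*(i) $f(a(s))=\frac12$ and $\nabla f(a(s))=b(s)$, so that $\langle b(s),a(s)\rangle=1$;*

*(ii) $\langle b''(s),a(t)\rangle\le0$ for $|s-t|\le\delta_0$, with equality for $s=t$;*

*(iii) $\max_s\langle b(s),y\rangle>0$ for every $y\ne0$.*

**Theorem 3.3** *For every $\alpha\in(0,1)$ there are a dimension $n$, a Bregman function with zone $\mathbf R^n$ and locally $\alpha$-Hölder gradient, and finitely many closed convex cones satisfying Assumptions 1–3, with the following property. Some run of the Algorithmic Scheme satisfies (5) for every $i$, yet does not converge and has no cluster point in $C$.*

**Proof.** Take $f,a,b$ from Lemma 3.2. Put $t_j=2\pi j/q$, with indices modulo $q$. By compactness, we can choose $q\ge2$ so large that:

- $2\pi/q\le\delta_0$;
- $\langle b(t_j),a(t_{j+1})\rangle>0$ for all $j$;
- (iii) holds with $s$ restricted to the points $t_j$.

The constraint sets are the rays $L_j$ through $a(t_j)$ and the closed convex cones $K_j$ generated by $a([t_j,t_{j+1}])$. The rays are distinct, so $C=\{0\}$. Assumptions 1–3 hold, and all operators built from these projections are positively homogeneous.

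Fix $j$ and consider the gradients of all points reachable from $a(t_j)$:
$$\mathcal A=\{\nabla f(Ta(t_j))\mid T\in\mathcal T_\infty\}.$$
This set is convex and contains $b(t_j)$. It is invariant under each map $\Pi_i=\nabla f\circ P_i\circ(\nabla f)^{-1}$.

For the ray $L_l$, this map is $u\mapsto\max\{\langle u,a(t_l)\rangle,0\}\,b(t_l)$. Projecting onto consecutive rays shows that $\mathcal A$ contains a positive multiple of every $b(t_l)$. By the choice of $q$, it contains a neighborhood of $0$. Its gauge
$$g(u)=\inf\{\lambda>0\mid u\in\lambda\mathcal A\}$$
is therefore convex and Lipschitz. Invariance and homogeneity give $g(\Pi_iu)\le g(u)$.

Let $s\in[t_l,t_{l+1}]$. By (ii), $b''(s)$ belongs to the normal cone of $K_l$ at $a(s)$. Hence the map $\Pi_i$ associated with $K_l$ sends $b(s)+\lambda b''(s)$ to $b(s)$ for every $\lambda\ge0$. The continuous function $\chi(s)=g(b(s))$ thus satisfies, at every $s$,
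$$\chi(s)\le g\big(b(s)+\tfrac12h^2b''(s)\big)\le\tfrac12\big(\chi(s-h)+\chi(s+h)\big)+o(h^2).$$
Regard $\chi$ as a periodic function on $\mathbf R$. For $\eta>0$, this inequality shows that $\chi(s)+\eta s^2$ has no local maximum, even after an affine function is added. So $\chi(s)+\eta s^2$ is convex. Letting $\eta\to0$ shows that $\chi$ is convex. Being periodic, it is constant, and its value is $\chi(t_j)\le1$.

It follows that $\lambda b(s)\in\mathcal A$ for all $s$ and all $\lambda\in(0,1)$. In particular, some operator maps $a(t_j)$ to $\lambda a(t_{j+1})$.

Choose $\lambda_k\in(0,1)$ with $\lambda_*=\prod_k\lambda_k>0$. Let $T^{(k)}$ be an operator mapping $a(t_k)$ to $\lambda_ka(t_{k+1})$, followed by the projections onto $L_{k+1}$ and $K_{k+1}$, which fix that point. Every set then has weight one infinitely often. Starting from $x^{(0)}=a(t_0)$, we get
$$x^{(k)}=\lambda_0\cdots\lambda_{k-1}\,a(t_k).$$
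The cluster points are the $q$ distinct nonzero points $\lambda_*a(t_j)$. ∎

## 4. APPLICATION TO MINIMIZATION UNDER LINEAR EQUALITY CONSTRAINTS

The optimization result [8, Theorem 3.1] extends to the present scheme. Split a system $Ax=c$ into row blocks, and let $C_i=\{x\mid A_ix=c_i\}$.

**Theorem 4.1** *Assume the hypotheses of Theorem 2.4 or Theorem 2.5, with exact projections as steps. If (5) holds for every $i$ and $\nabla f(x^{(0)})$ lies in the range of $A^T$, then the iterates converge to the minimizer of $f$ over $\{x\in\overline S\mid Ax=c\}$.*

**Proof.** Since $P_ix\in S$, the optimality condition for the projection puts $\nabla f(P_ix)-\nabla f(x)$ in the range of $A_i^T$. By (1), every $\nabla f(x^{(k)})$ then lies in the range of $A^T$. The limit $x^*$ is feasible. For any feasible $w\in\overline S$ we have $\langle\nabla f(x^{(k)}),w-x^*\rangle=0$, and so
$$f(w)-f(x^*)=D(w,x^{(k)})-D(x^*,x^{(k)})\ge-D(x^*,x^{(k)}).$$
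The last term tends to zero by (B2). ∎

## 5. DISCUSSION AND OPEN PROBLEMS

The divergent-sum condition comes from the theorem of Aharoni and Censor [1] on block-iterative orthogonal projections. So does the idea behind (9), of charging movement away from a cluster point to progress towards a feasible point. Kong, Pajoohesh and Herman [14] use such conditions for averages of strings of orthogonal projections, and also treat infinitely many sets. We claim no novelty for these Euclidean methods of depth one. Aleyner and Reich [2] study block-iterative methods in Hilbert and Banach spaces.

Sequential Bregman projections go back to [7]. Convergence in arbitrary order is due to Censor and Reich [10] and to Bauschke and Borwein [6]. Separating the sets that contain a cluster point from those that do not, as in Lemma 2.1, is familiar from such results and from [13]. Censor and Herman [9] prove convergence of a block-iterative method with underrelaxed Bregman projections. We know of no earlier theorem for general Bregman functions that permits arbitrary weights when all solutions may lie on the boundary of the zone. Lemma 2.3 supplies the estimate needed there.

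Variable strings in Hilbert space are treated by Censor and Zaslavski [11] and by Bargetz, Reich and Zalas [4]. Nesting compositions and averages is the modular procedure of Reich and Zalas [15], recently developed further by Barshad and Censor [5]. Those results hold in infinite dimensions, but keep the weights away from zero and use each constraint at bounded intervals. Theorem 2.5 needs neither restriction in $\mathbf R^n$, and appears to be new even for orthogonal projections.

Definition (2) also admits overrelaxed Bregman projections. Let $p=P_ix$, and suppose that $Qx\in S$ satisfies $\nabla f(Qx)=(1-\theta)\nabla f(x)+\theta\nabla f(p)$ with $\theta>1$. For $w\in C_i\cap\overline S$,
$$D(w,x)-D(w,Qx)=D(p,x)-D(p,Qx)+\theta\langle\nabla f(p)-\nabla f(x),w-p\rangle,$$
and the last term is nonnegative. Thus the test $D(p,Qx)\le(1-\beta)D(p,x)$ ensures (2). A related safeguard is used for Sinkhorn's algorithm in [16].

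We have proved no rate of convergence, and nothing about inconsistent constraints. The dimension in Theorem 3.3 depends on $\alpha$, and the Appendix shows that $n=4$ is possible for $\alpha=1/3$. We do not know whether one dimension serves for all $\alpha<1$, or whether Assumption 4 can be dropped when $n\le3$.

## 6. APPENDIX: CONSTRUCTION OF THE FUNCTION IN LEMMA 3.2

We may assume $\alpha>\frac12$. Put $p=1+1/\alpha\in(2,3)$.

*The curves.* Assouad's theorem [3] states that if $(X,\rho)$ is a doubling metric space and $0<\eta<1$, then $(X,\rho^\eta)$ has a bi-Lipschitz embedding into some Euclidean space. Applied to the circle, it gives a continuous map $\zeta$ into such a space with
$$k(s,t):=\|\zeta(s)-\zeta(t)\|^2\ge|s-t|^{p-2}.$$
Let $\kappa(t)$ be the mean of $k(\cdot,t)$. The function $k(s,t)-\kappa(t)(1-\cos(s-t))$ has mean zero in $s$. It therefore equals $\partial_1^2G(s,t)$ for a unique $G$ that is periodic and has mean zero in $s$. Here $\partial_1$ denotes the derivative in the first variable. Both $G$ and $\partial_1G$ are jointly continuous. Set
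$$E_0(s,t)=G(s,t)-G(t,t)-\partial_1G(t,t)\sin(s-t).$$
The functions $E_0$, $\partial_1E_0$ and $\partial_1^2E_0$ vanish at $s=t$, and $\partial_1^2E_0=k(s,t)+O(|s-t|)$ uniformly. Since $p-2<1$, there is $\delta_0\in(0,1]$ such that
$$\partial_1^2E_0(s,t)\ge\tfrac12|s-t|^{p-2},\qquad E_0(s,t)\ge\frac{|s-t|^p}{2p(p-1)}\qquad(|s-t|\le\delta_0).$$

Add to $E_0$ a positive multiple of $(1-\cos(s-t))^2$, large enough to make the sum positive for $|s-t|\ge\delta_0$. The added term is convex in $s$ for $|s-t|\le1$, and its second derivative vanishes at $s=t$. Divide the sum by its mean in $s$, and call the result $E(s,t)$.

The functions $1-E(\cdot,t)$ are $C^2$ and have mean zero. They span a finite-dimensional space, because each $k(\cdot,t)$ is a linear combination of $1$, $\|\zeta\|^2$ and the coordinates of $\zeta$. Let $b=(b_1,\dots,b_n)$ list a basis of this space. Then $1-E(s,t)=\langle b(s),a(t)\rangle$ for a continuous curve $a$, and for some $c>0$,
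$$\langle b(t),a(t)\rangle=1,\qquad \langle b(s),a(t)\rangle\le1-c|s-t|^p.\tag{13}$$
In particular, $a$ is injective. Property (ii) follows from $\langle b''(s),a(t)\rangle=-\partial_1^2E(s,t)$. Property (iii) holds because a nonzero continuous function of mean zero takes a positive value.

*A family of convex bodies.* Since $b$ is Lipschitz, we can choose $\varepsilon>0$ with $\varepsilon\|b(s)-b(t)\|^p\le\frac c2|s-t|^p$. Define
$$\Gamma(u)=\max_t\big\{\langle u,a(t)\rangle+\varepsilon\|u-b(t)\|^p\big\},\qquad B_0=\{u\mid\Gamma(u)\le1\}.$$
By (13), at $u=b(s)$ the maximum equals $1$ and is attained only at $t=s$. Hence $\Gamma$ is differentiable there with gradient $a(s)\neq0$, and $B_0$ has a single outer normal direction at $b(s)$. The set $B_0$ is compact and convex, and (iii) puts $0$ in its interior.

Call a compact convex set $B$ *$p$-convex* if there is $c_B>0$ such that, for all $u,u'\in B$, it contains the ball of radius $c_B\|u-u'\|^p$ about $(u+u')/2$. Since $p\ge2$, the parallelogram law gives
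$$\Big\|\frac{u+u'}2\Big\|^p+\Big\|\frac{u-u'}2\Big\|^p\le\frac{\|u\|^p+\|u'\|^p}2 .$$
Consequently $\Gamma((u+u')/2)\le1-\varepsilon2^{-p}\|u-u'\|^p$ for $u,u'\in B_0$. As $\Gamma$ is Lipschitz on bounded sets, $B_0$ is $p$-convex. Euclidean balls are $p$-convex, and so are finite intersections of $p$-convex sets.

Let $\mathcal F$ be the family of $p$-convex sets $B$ with $b(\mathbf T)\subseteq B\subseteq B_0$, and put $\sigma_B(y)=\max_{u\in B}\langle u,y\rangle$. If $u,u'$ are maximizers for unit vectors $y,y'$, then $p$-convexity gives
$$2c_B\|u-u'\|^p\le\langle u-u',y\rangle,\qquad 2c_B\|u-u'\|^p\le\langle u'-u,y'\rangle .$$
Adding these yields $4c_B\|u-u'\|^{p-1}\le\|y-y'\|$. So maximizers are unique, $\sigma_B$ is differentiable away from $0$, and $\nabla\sigma_B$ is $\alpha$-Hölder on the unit sphere. By (iii), $\sigma_B>0$ away from $0$. Since $\langle u,a(s)\rangle\le1$ on $B_0$, with equality at $b(s)$,
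$$\sigma_B(a(s))=1,\qquad\nabla\sigma_B(a(s))=b(s).\tag{14}$$

*Strict convexity.* Given linearly independent $y,y'$, we claim that some $B\in\mathcal F$ satisfies
$$\sigma_B(y+y')<\sigma_B(y)+\sigma_B(y').\tag{15}$$
Equality would make both $y$ and $y'$ outer normals at the maximizer for $y+y'$. It suffices, then, to find a $B$ with only one normal direction at that point.

Let $u_0$ be the maximizer in $B_0$. If $u_0\in b(\mathbf T)$, take $B=B_0$. Otherwise uniqueness gives $\langle u_0,y+y'\rangle>\max_s\langle b(s),y+y'\rangle$. The same inequality holds for some $u_1$ in the interior of $B_0$. A sufficiently large ball having $u_1$ on its boundary, with outer normal $y+y'$ there, contains $b(\mathbf T)$. Its intersection with $B_0$ is the required $B$.

For fixed $B$, condition (15) is open in $(y,y')$. By the Lindelöf property, countably many sets $B_j\in\mathcal F$ serve all independent pairs. Let $H_j$ be the Hölder constant of $\nabla\sigma_{B_j}$ on the sphere. Choose $\nu_j>0$ with $\sum_j\nu_j=1$ and $\sum_j\nu_jH_j<\infty$, and put
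$$\sigma=\sum_j\nu_j\sigma_{B_j},\qquad f=\tfrac12\sigma^2 .$$
The function $\sigma$ is strictly subadditive on independent pairs, and $f$ is strictly convex on each line through $0$. Hence $f$ is strictly convex. Its gradient $\sigma\nabla\sigma$ is positively homogeneous of degree one and $\alpha$-Hölder on the sphere, so it is locally $\alpha$-Hölder on $\mathbf R^n$. Property (i) follows from (14).

Finally, $f$ lies between two positive multiples of $\|\cdot\|^2$, so $\nabla f$ is onto. Homogeneity gives $D(x,y)=f(x)+f(y)-\langle\nabla f(y),x\rangle$, which implies (B1). Properties (B2) and (B3) follow from the continuity of $D$ on $\mathbf R^n\times\mathbf R^n$ and strict convexity. ∎

Once the curves are given, this argument works for any $p>2$. The curves
$$a(s)=(\cos s,\sin s,\cos2s,\sin2s),\qquad b(s)=\tfrac13(4\cos s,4\sin s,-\cos2s,-\sin2s)$$
satisfy $\langle b(s),a(t)\rangle=1-\frac23(1-\cos(s-t))^2$. They therefore have properties (ii), (iii) and (13) with $p=4$, which gives the example in $\mathbf R^4$ with $\alpha=\frac13$.
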